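# A Short Proof of Policy Optimality for In-Context Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian *pure exploration*, a learner chooses queries and a time to stop so as to identify a hypothesis with error probability at most $\delta$. The main theorem of Russo, Welch and Pacchiano (2025) says that a greedy policy solves the Lagrangian relaxation of this problem and is $\delta$-correct at a dual optimum. We derive both statements from one telescoping identity. Evaluating the identity gives optimality, and differentiating it from the right gives correctness. The proof uses no subdifferential calculus, duality theorem or compactness. It also yields a tie-breaking rule under which their uniqueness hypothesis can be dropped, and an exact solution of the constrained problem that tosses at most one coin.

## 1 Introduction

A physician who orders tests one at a time must decide which test comes next, when to stop, and what to diagnose. Active sequential hypothesis testing studies these three decisions together (Chernoff, 1959; Naghshvar and Javidi, 2013). In its *fixed-budget* form, the number of observations is given and accuracy is maximized. In its *fixed-confidence* form, the accuracy is given and the expected number of observations is minimized.

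Russo, Welch and Pacchiano (2025), hereafter RWP, train Transformers to make these decisions. Their method, the In-Context Pure Explorer (ICPE), rests on a reduction to reinforcement learning. For a fixed budget, the reduction is backward induction. For fixed confidence, it is their main result, Theorem 3.3. A correct answer is given a price $\lambda$, and the learner acts greedily for the resulting $Q$-function. This behavior maximizes the Lagrangian, and it meets the accuracy constraint when $\lambda$ solves the dual problem.

The second claim is the harder one, because it links the slope of the dual function to the accuracy of an actual policy. RWP assume that the optimal policy is unique for every $\lambda$. They then combine a monotonicity lemma, a subdifferential formula of Hantoute and López (2008), and a recession cone computation. Russo et al. (2026) replace uniqueness by a closedness hypothesis, and use subdifferentials and perturbation duality. Can the link be read directly from the Bellman equation?

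We show that it can. The suboptimality of a policy is the expected sum of its Bellman gaps. Among the greedy actions, choose one whose $Q$-value grows fastest with $\lambda$. When the price rises by $h$, each gap of this policy is $o(h)$ and at most $h$. By dominated convergence, its accuracy minus $1-\delta$ is the right derivative of the dual function, which is nonnegative at a minimizer.

Beyond basic measure theory, the proof needs only the fact that a convex Lipschitz function of one variable has one-sided derivatives. The ideas it combines have classical sources, which are credited in Section 4 and Appendix A.

## 2 Problem Setting

**Environments, policies and inference rules.** Let $\mathcal X$ be a standard Borel space of observations, $\mathcal A$ a finite nonempty set of queries, and $\mathcal H$ a finite set of hypotheses. Histories of length $t$ form the space $\mathcal Z_t=(\mathcal X\times\mathcal A)^{t-1}\times\mathcal X$. We write $\mathcal Z=\bigsqcup_{t\ge1}\mathcal Z_t$ and omit time indices on functions of the history.

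An environment $M$ is drawn from a prior and determines the true hypothesis $H^\star\in\mathcal H$. The first observation is $x_1\sim\rho_M$. After the history $\mathcal D_t=(x_1,a_1,\dots,x_t)$, a query $a_t$ returns $x_{t+1}\sim P_M(\cdot\mid\mathcal D_t,a_t)$. All these objects are jointly measurable in their arguments. This covers the model of RWP, whose compactness, continuity and domination assumptions will not be needed.

A policy $\pi$ is a probability kernel from $\mathcal Z$ to $\bar{\mathcal A}=\mathcal A\cup\{a_{\rm stop}\}$, and it stops at $\tau=\inf\{t:a_t=a_{\rm stop}\}$. A sampling rule with a separate stopping time is a special case: if $\{\tau=t\}=\{\mathcal D_t\in B_t\}$, play $a_{\rm stop}$ on $B_t$. An inference rule is a measurable map $I:\mathcal Z\to\mathcal H$. A run that never stops counts as an error.

**The two regimes.** The fixed-confidence problem, for $\delta\in(0,1)$, is

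$$\inf_{\pi,I}\ \mathbb E^\pi[\tau]\quad\text{subject to}\quad \mathbb P^\pi\big(I(\mathcal D_\tau)=H^\star\big)\ge1-\delta. \tag{1}$$

A pair that meets the constraint is *$\delta$-correct*. The fixed-budget problem, for $N\ge1$, is

$$\sup_{\pi,I:\ \tau=N}\ \mathbb P^\pi\big(I(\mathcal D_N)=H^\star\big). \tag{2}$$

**The dual problem.** For $\lambda\ge0$, set

$$V_\lambda(\pi,I)=-\mathbb E^\pi[\tau]+\lambda\big[\mathbb P^\pi(I(\mathcal D_\tau)=H^\star)-1+\delta\big],\qquad g(\lambda)=\sup_{\pi,I}V_\lambda(\pi,I).$$

A *dual optimum* is a minimizer of $g$ on $[0,\infty)$. (RWP's appendix uses the opposite sign, so there it is a maximizer.) Their identifiability condition is equivalent, by Proposition 3.1 below, to the following.

**Assumption 1 (Identifiability).** For each $\varepsilon>0$, some $\varepsilon$-correct pair $(\pi,I)$ has $\mathbb E^\pi[\tau]<\infty$.

## 3 Optimality and Correctness of Greedy Policies

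We first state the results and then examine the role of ties. The proofs are in Appendix B.

### 3.1 Theoretical Results

Let $u$ be the policy that queries uniformly at random and never stops. Under $\mathbb P^u$, fix regular conditional distributions

$$q(H\mid z)=\mathbb P^u(H^\star=H\mid\mathcal D_t=z),\qquad \bar P(\cdot\mid z,a)=\mathbb P^u(x_{t+1}\in\cdot\mid\mathcal D_t=z,\ a_t=a).$$

Lemma B.1 shows that they serve for every policy. For bounded measurable $f$ on $\mathcal Z$, write $\bar Pf(z,a)=\int f(z,a,x)\,\bar P(\mathrm dx\mid z,a)$. Let $I^\star(z)$ be the first maximizer of $q(\cdot\mid z)$ in a fixed order, and put

$$r(z)=\max_Hq(H\mid z),\qquad p(\pi)=\mathbb E^\pi\big[r(\mathcal D_\tau);\ \tau<\infty\big].$$

**Proposition 3.1 (Inference).** *For all $\pi$ and $I$, we have $\mathbb P^\pi(I(\mathcal D_\tau)=H^\star)\le p(\pi)$, with equality for $I=I^\star$.*

From now on, policies are paired with $I^\star$. Thus $p(\pi)$ is the accuracy of $\pi$, and we write $V_\lambda(\pi)=V_\lambda(\pi,I^\star)$.

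**Fixed budget.** Set $U=r$ on $\mathcal Z_N$ and, going backward, $U(z)=\max_{a\in\mathcal A}\bar PU(z,a)$ on $\mathcal Z_t$ for $t<N$.

**Theorem 3.2 (Fixed budget).** *Let $\pi^\star$ play a maximizer of $\bar PU(\mathcal D_t,\cdot)$ at each $t<N$ and stop at $N$. Then $(\pi^\star,I^\star)$ solves (2), and the optimal value is $\mathbb E^{\pi^\star}[r(\mathcal D_N)]$.*

**Fixed confidence.** The Bellman equation is

$$Q_\lambda(z,a_{\rm stop})=\lambda r(z),\qquad Q_\lambda(z,a)=-1+\bar Pv_\lambda(z,a)\ \ (a\in\mathcal A),\qquad v_\lambda(z)=\max_{a\in\bar{\mathcal A}}Q_\lambda(z,a). \tag{3}$$

It has a unique bounded measurable solution, which is convex and Lipschitz in $\lambda$ (Appendix B.3). Define the *gap*

$$\Delta_\lambda(z,a)=v_\lambda(z)-Q_\lambda(z,a)\ge0.$$

A policy is *$\lambda$-greedy* if it plays only actions of gap zero. We single out two deterministic $\lambda$-greedy policies:

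- $\pi_\lambda^+$ plays a zero-gap action with the largest right derivative $\partial_\lambda^+Q_\lambda(z,a)$.
- $\pi_\lambda^-$, for $\lambda>0$, plays a zero-gap action with the smallest left derivative $\partial_\lambda^-Q_\lambda(z,a)$.

Remaining ties follow a fixed order. Both policies are measurable, since the derivatives are limits of measurable difference quotients.

**Theorem 3.3 (Fixed confidence).**

**(a)** *For every $\lambda\ge0$ and every $\lambda$-greedy $\pi$, the pair $(\pi,I^\star)$ maximizes $V_\lambda$, and $\mathbb E^\pi[\tau]\le1+\lambda$.*

**(b)** *Under Assumption 1, a dual optimum exists. At any dual optimum $\lambda^\star$, the policy $\pi^+_{\lambda^\star}$ is $\delta$-correct. In particular, every $\lambda^\star$-greedy policy is $\delta$-correct if*

$$\text{all maximizers of }\pi\mapsto V_{\lambda^\star}(\pi)\text{ induce the same law of }\mathcal D_\tau. \tag{U}$$

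**(c)** *At any dual optimum $\lambda^\star$, some $\lambda^\star$-greedy policy that randomizes at most once per run solves (1), and the value of (1) is $-g(\lambda^\star)$. Under (U), every $\lambda^\star$-greedy policy solves (1).*

Parts (a) and (b) contain Theorem 3.3 of RWP. The formal version of their correctness claim, in their Appendix B.1.6, assumes a unique maximizer for every $\lambda$, which implies (U). Without any uniqueness, (b) says that their conclusion holds once ties are resolved by $\pi^+$. Part (c) is an addition, and is not used to prove (a) or (b).

### 3.2 The Role of Ties

The informal statement in RWP's main text mentions only identifiability, and their appendix breaks ties by a fixed order on the actions. With that rule, identifiability alone is not enough.

**Example 3.1 (Every fixed order can fail).** Let $H^\star$ be uniform on $\{0,1\}$ and let $\mathcal A=\{1,2\}$. The observation $x_1$ is uniform on $\{1,2\}$ and independent of $H^\star$.

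- If $a_1=x_1$, then $x_2$ equals $H^\star$ with probability $3/4$, and $1-H^\star$ otherwise.
- If $a_1\ne x_1$, then either second query returns $x_3=H^\star$.

All other observations are $0$. At time $1$, the $Q$-values of stopping, querying $x_1$, and making the other query are

$$\lambda/2,\qquad 3\lambda/4-1,\qquad \max\{\lambda/2-1,\ \lambda-2\}.$$

Take $\delta=1/10$. By formula (8) below, $g(\lambda)=\max\{-2\lambda/5,\ \lambda/10-2\}-1$. Its only minimizer is $\lambda^\star=4$, where all three actions tie.

An order that puts $a_{\rm stop}$ first has accuracy $1/2$. An order that puts a query first has accuracy $\frac12(\frac34+1)=\frac78$. Neither is $\delta$-correct, although Assumption 1 holds.

In contrast, $\pi_4^+$ waits for $x_3$ and has accuracy $1$, while $\pi_4^-$ stops at once. Mixing them with weights $4/5$ and $1/5$ gives accuracy $9/10$ and $\mathbb E[\tau]=13/5=-g(4)$.

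**Uniqueness at one price or at all prices.** It matters that (U) concerns only $\lambda^\star$. Suppose that $x_1$ is deterministic, $H^\star$ is not, and Assumption 1 holds. Stopping at once is strictly best at $\lambda=0$ and strictly suboptimal for large $\lambda$. By continuity, it ties with the best query at some price in between. Uniqueness for every $\lambda$ therefore fails in all such problems.

## 4 Discussion and Conclusions

Parts (a) and (b) both come from identity (7) below. This is the familiar verification identity of dynamic programming, a form of the performance difference lemma (Kakade and Langford, 2002). The simplification lies in using it a second time, for a fixed policy at a nearby price. That one step replaces RWP's monotonicity lemma, subdifferential formula and separate treatment of $\lambda=0$.

It also supplies a step missing from their argument. They use the inclusion of optimal policies among $\varepsilon$-optimal ones to bound *every* subgradient of the dual function. The inclusion shows only that an optimal policy provides *one* subgradient, and uniqueness does not close this gap for a general family of affine functions. For instance, take the tangent lines of $|\lambda-1|+(\lambda-1)^2$, keeping only the left tangent at $1$. Exactly one line is maximal at each $\lambda$, yet the maximal line at the minimizer has negative slope.

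The closest later result is that of Russo et al. (2026), who allow continuous queries and recommendations. They obtain a zero duality gap under time-sharing and strict feasibility. For an optimal correct policy, they further assume that a set of near-optimal cost and accuracy pairs is closed. Theorem 3.3 needs no closedness and gives the policy explicitly. It does not recover their continuous case, because the tie-breaking argument uses finitely many actions.

Like the theorem of RWP, our result concerns the exact $Q$-function and an error probability averaged over the prior. It gives no guarantee for a trained network.

## References

- M. R. Aminian, V. Manshadi and R. Niazadeh. Markovian search with ex-ante constraints: theory and applications to socially aware algorithmic hiring. arXiv:2501.13346, 2025.
- K. J. Arrow, D. Blackwell and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica* 17, 1949.
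- F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.* 112, 1985.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.
- J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.* 14, 1966.
- M. Fauß and A. M. Zoubir. A linear programming approach to sequential hypothesis testing. arXiv:1501.05870, 2015.
- A. Hantoute and M. A. López. Characterizations of the subdifferential of the supremum of convex functions. *J. Convex Anal.* 15, 2008.
- X. Hu, A. Russo and A. Pacchiano. ICMAPE: In-context multiagent pure exploration. arXiv:2609.33986, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.
- M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Ann. Statist.* 41, 2013.
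- A. Novikov. Sequential multiple hypothesis testing in presence of control variables. arXiv:0812.2712, 2008.
- A. Piunovskiy and Y. Zhang. Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158, 2023.
- A. Russo, Y.-C. Lee, R. Welch and A. Pacchiano. In-context pure exploration in continuous decision spaces. arXiv:2602.17976, 2026.
- A. Russo, R. Welch and A. Pacchiano. In-context learning for pure exploration. arXiv:2506.01876, 2025; *ICLR*, 2026.
- L. I. Sennott. Constrained discounted Markov decision chains. *Probab. Engrg. Inform. Sci.* 5, 1991.

# Appendix

## A Extended Related Work

**Dynamic programming for sequential tests.** Constructing the value as a limit of truncated problems goes back at least to Arrow, Blackwell and Girshick (1949). Novikov (2008) combines this with Lagrange multipliers for tests with controls. Hu et al. (2026) carry the Bellman argument of RWP over to several agents.

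**Derivatives and error probabilities.** Equation (9) below is an envelope formula of the type studied by Danskin (1966) and Milgrom and Segal (2002). We prove it directly. Fauß and Zoubir (2015) identify derivatives of the Bellman cost with error probabilities and deduce strong duality. They treat two simple hypotheses without controls, under assumptions that make ties a null event.

**Constrained control.** Randomizing between two deterministic policies to meet one constraint is due to Beutler and Ross (1985); see also Sennott (1991). Mixture theorems on Borel spaces have been proved through occupation measures (Piunovskiy and Zhang, 2023). For constrained search, Aminian et al. (2025) obtain two extreme tie-breaking rules from optimal policies at $\lambda^\star\pm\varepsilon$ that remain optimal at $\lambda^\star$. Our $\pi^\pm$ are infinitesimal versions of such rules. They do not require any policy to stay optimal on an interval of prices.

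## B Proofs

### B.1 Posterior distribution and optimal inference

**Lemma B.1.** *For all $\pi$, $I$, $t\ge1$ and bounded measurable $f$,*

$$\mathbb P^\pi\big(\tau=t,\ I(\mathcal D_t)=H^\star\big)=\mathbb E^\pi\big[\mathbf 1_{\{\tau=t\}}\,q(I(\mathcal D_t)\mid\mathcal D_t)\big], \tag{4}$$

$$\mathbb E^\pi\big[\mathbf 1_{\{\tau>t\}}f(\mathcal D_{t+1})\big]=\mathbb E^\pi\big[\mathbf 1_{\{\tau>t\}}\bar Pf(\mathcal D_t,a_t)\big]. \tag{5}$$

*Proof.* Put $W_t=\prod_{s<t}\big(|\mathcal A|\,\pi(a_s\mid\mathcal D_s)\big)$. For bounded measurable $F$,

$$\mathbb E^\pi\big[\mathbf 1_{\{\tau\ge t\}}F(M,\mathcal D_t)\big]=\mathbb E^u\big[W_t\,F(M,\mathcal D_t)\big],$$

because both sides expand to the same iterated integral.

Under this change of measure, $\mathbf 1_{\{\tau=t\}}$ becomes $W_t\,\pi(a_{\rm stop}\mid\mathcal D_t)$ on both sides of (4). This weight is a function of $\mathcal D_t$, so conditioning on $\mathcal D_t$ under $\mathbb P^u$ proves (4).

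Likewise, $\mathbf 1_{\{\tau>t\}}$ becomes $W_{t+1}$ on both sides of (5). This weight is a function of $(\mathcal D_t,a_t)$, and conditioning on that pair proves (5). $\square$

*Proof of Proposition 3.1.* Sum (4) over $t$ and use $q(I(z)\mid z)\le r(z)$, which is an equality for $I^\star$. $\square$

### B.2 Fixed budget setting: optimality

*Proof of Theorem 3.2.* If $\tau=N$, telescoping $U(\mathcal D_t)$ and applying (5) gives

$$\mathbb E^\pi[r(\mathcal D_N)]=\mathbb E[U(\mathcal D_1)]-\mathbb E^\pi\sum_{t<N}\big(U(\mathcal D_t)-\bar PU(\mathcal D_t,a_t)\big).$$

The first term does not depend on $\pi$. The summands are nonnegative and vanish under $\pi^\star$. Proposition 3.1 completes the proof. $\square$

### B.3 Fixed confidence setting: optimality

**Solving the Bellman equation.** Start from $v^0_\lambda=\lambda r$ and iterate

$$v_\lambda^{n+1}(z)=\max\Big\{\lambda r(z),\ -1+\max_{a\in\mathcal A}\bar Pv_\lambda^n(z,a)\Big\}.$$

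By induction, these functions are measurable, take values in $[0,\lambda]$, and are nondecreasing in $n$. Their limit $v_\lambda$ solves (3) by monotone convergence.

As a function of $\lambda$, the quantity $\lambda r(z)$ is convex, nondecreasing and $1$-Lipschitz. These properties are preserved by averages, additive constants, maxima and pointwise limits. They therefore hold for $v_\lambda(z)$ and $Q_\lambda(z,a)$. A difference of two nondecreasing $1$-Lipschitz functions is $1$-Lipschitz, so

$$|\Delta_\mu(z,a)-\Delta_\lambda(z,a)|\le|\mu-\lambda|. \tag{6}$$

**Lemma B.2 (Gap identity).** *Let $\lambda\ge0$. Every $\lambda$-greedy policy has $\mathbb E^\pi[\tau]\le1+\lambda$. Every policy with $\mathbb E^\pi[\tau]<\infty$ satisfies*

$$\boxed{\ g(\lambda)-V_\lambda(\pi)=\mathbb E^\pi\sum_{t=1}^{\tau}\Delta_\lambda(\mathcal D_t,a_t).\ } \tag{7}$$

*Moreover,*

$$g(\lambda)=\mathbb E[v_\lambda(\mathcal D_1)]-1-\lambda(1-\delta). \tag{8}$$

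*Proof.* For a query $a$, equation (3) gives $\bar Pv_\lambda(z,a)-v_\lambda(z)=1-\Delta_\lambda(z,a)$. Telescoping and applying (5), we obtain for every $\pi$ and $n\ge1$

$$\mathbb E^\pi[v_\lambda(\mathcal D_{\tau\wedge n})]-\mathbb E[v_\lambda(\mathcal D_1)]=\mathbb E^\pi\sum_{t<\tau\wedge n}\big(1-\Delta_\lambda(\mathcal D_t,a_t)\big).$$

The left side is at most $\lambda$. For a greedy policy the right side is $\mathbb E^\pi[\tau\wedge n]-1$, so $\mathbb E^\pi[\tau]\le1+\lambda$.

Now let $\pi$ be any policy with $\mathbb E^\pi[\tau]<\infty$. Since $v_\lambda$ and $\Delta_\lambda$ are bounded, dominated convergence lets us send $n\to\infty$. Substituting $v_\lambda(\mathcal D_\tau)=\lambda r(\mathcal D_\tau)+\Delta_\lambda(\mathcal D_\tau,a_{\rm stop})$ and rearranging gives

$$c-V_\lambda(\pi)=\mathbb E^\pi\sum_{t=1}^{\tau}\Delta_\lambda(\mathcal D_t,a_t),$$

where $c$ is the right side of (8).

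Thus $V_\lambda(\pi)\le c$, with equality for greedy policies. Policies with $\mathbb E^\pi[\tau]=\infty$ have value $-\infty$, and by Proposition 3.1 no inference rule improves on $I^\star$. Hence $c=g(\lambda)$. $\square$

*Proof of Theorem 3.3(a).* By Lemma B.2, a $\lambda$-greedy policy has $\mathbb E^\pi[\tau]\le1+\lambda$, and it makes the right side of (7) zero. $\square$

*Remark (Uniqueness in (3)).* The same telescoping applies to any bounded measurable solution $\tilde v$ of (3). It can be started from any $z\in\mathcal Z_t$, with later observations drawn from $\bar P$. Policies greedy for $\tilde v$ then make at most $\sup\tilde v-\inf\tilde v$ further queries on average, and the computation gives

$$\tilde v(z)=\max_{\pi:\ \mathbb E_z^\pi[\tau]<\infty}\mathbb E_z^\pi\big[\lambda r(\mathcal D_\tau)-(\tau-t)\big].$$

So the bounded solution is unique and equals the optimal value-to-go. The cost-form $Q$-function in RWP's appendix is therefore $\lambda(1-\delta)-Q_\lambda$, and it has the same greedy policies.

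### B.4 Fixed confidence setting: correctness

*Proof of Theorem 3.3(b).*

**Step 1: a dual optimum exists.** By (8), $g$ is continuous. Assumption 1 with $\varepsilon=\delta/2$ gives a policy with $\mathbb E^\pi[\tau]<\infty$ and $g(\lambda)\ge-\mathbb E^\pi[\tau]+\lambda\delta/2$. Thus $g(\lambda)\to\infty$ as $\lambda\to\infty$, and $g$ attains its minimum.

**Step 2: the gaps of $\pi^+_\lambda$ vanish to first order.** Fix $\lambda\ge0$ and $z$, and let $a=\pi_\lambda^+(z)$. If $\Delta_\lambda(z,b)>0$, then $Q_{\lambda+h}(z,b)<Q_{\lambda+h}(z,a)$ for small $h>0$. If $\Delta_\lambda(z,b)=0$, then

$$Q_{\lambda+h}(z,b)-Q_{\lambda+h}(z,a)=h\big[\partial_\lambda^+Q_\lambda(z,b)-\partial_\lambda^+Q_\lambda(z,a)\big]+o(h),$$

and the bracket is nonpositive by the choice of $a$. Taking the maximum over the finitely many $b\in\bar{\mathcal A}$ shows that $\Delta_{\lambda+h}(z,a)/h\to0$ as $h\downarrow0$. By (6), this ratio always lies in $[0,1]$.

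**Step 3: differentiating the identity.** Let $\pi=\pi_\lambda^+$. By part (a), $\mathbb E^\pi[\tau]<\infty$ and $V_{\lambda+h}(\pi)=g(\lambda)+h\,(p(\pi)-1+\delta)$. So (7), at the price $\lambda+h$, reads

$$\frac{g(\lambda+h)-g(\lambda)}h=p(\pi)-1+\delta+\mathbb E^\pi\sum_{t=1}^{\tau}\frac{\Delta_{\lambda+h}(\mathcal D_t,a_t)}h .$$

By Step 2, the sum is at most $\tau$ and tends to $0$ almost surely. Dominated convergence gives

$$\partial^+g(\lambda)=p(\pi_\lambda^+)-1+\delta. \tag{9}$$

At a minimizer $\lambda^\star$, including $\lambda^\star=0$, the right derivative is nonnegative. Hence $p(\pi_{\lambda^\star}^+)\ge1-\delta$.

Finally, every $\lambda^\star$-greedy policy maximizes $V_{\lambda^\star}$ by part (a). Under (U), it therefore has the same accuracy as $\pi^+_{\lambda^\star}$. $\square$

This completes the proof of RWP's theorem.

### B.5 Fixed confidence setting: solving the constrained problem

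*Proof of Theorem 3.3(c).* We construct a $\lambda^\star$-greedy policy $\pi^\circ$ such that

$$p(\pi^\circ)\ge1-\delta\qquad\text{and}\qquad\lambda^\star\big(p(\pi^\circ)-1+\delta\big)=0. \tag{10}$$

If $\lambda^\star=0$, take $\pi^\circ=\pi_0^+$.

Otherwise, write $\pi^\pm=\pi^\pm_{\lambda^\star}$ and repeat Steps 2 and 3 with $\pi^-$ at the price $\lambda^\star-h$. For $a=\pi^-(z)$, the first-order term in Step 2 becomes $-h\big[\partial_\lambda^-Q_{\lambda^\star}(z,b)-\partial_\lambda^-Q_{\lambda^\star}(z,a)\big]$, which is again nonpositive. Step 3 then gives

$$p(\pi^-)-1+\delta=\partial^-g(\lambda^\star)\le0.$$

Hence some $\theta\in[0,1]$ satisfies $\theta\,p(\pi^+)+(1-\theta)\,p(\pi^-)=1-\delta$.

Let $\pi^\circ$ follow $\pi^+$ and $\pi^-$ as long as they agree. At their first disagreement, it selects $\pi^+$ with probability $\theta$ and $\pi^-$ otherwise, and follows the selected policy from then on. The action taken at that moment records the selection in the history, so $\pi^\circ$ is a policy in the sense of Section 2. It is $\lambda^\star$-greedy, and its law is $\theta\,\mathbb P^{\pi^+}+(1-\theta)\,\mathbb P^{\pi^-}$. This proves (10).

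For any $\delta$-correct pair $(\pi,I)$, part (a) and (10) now give

$$\mathbb E^\pi[\tau]\ \ge\ -V_{\lambda^\star}(\pi,I)\ \ge\ -g(\lambda^\star)\ =\ -V_{\lambda^\star}(\pi^\circ)\ =\ \mathbb E^{\pi^\circ}[\tau].$$

So $\pi^\circ$ solves (1), with value $-g(\lambda^\star)$. Under (U), every $\lambda^\star$-greedy policy induces the same law of $\mathcal D_\tau$ as $\pi^\circ$. It then has the same accuracy and expected stopping time, and so it also solves (1). $\square$
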